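# Optimality Conditions for Multiobjective Optimization with Continuous Data Differentiable at One Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional multiobjective problems with arbitrary closed convex cones. The data are continuous near the reference point and Fréchet differentiable at it, but need not be Lipschitz. A signed-distance multiplier rule is shown to be necessary for essential efficiency, a robust form of firm efficiency, of any order $\alpha\ge2$. Given a linearization with a nonzero Fritz John multiplier and a modulus of continuity for the remainder, we characterize the sets on which checking this rule is sufficient. On every other set, no criterion using the values of the data can decide the question. When the modulus is compatible with the error bounds of the linearization, we obtain a sufficient condition on the critical cone with exact multipliers, which is also necessary for cone reducible constraints. This extends a theorem of Khanh and Tuan beyond calm derivatives. The resulting exponents are sharp for the class of semidefinite constraints.

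**Key Words.** Multiobjective optimization, firm efficiency, signed distances, Hadamard directional derivatives, non-Lipschitz data, error bounds.

## 1. Introduction

Much work on second-order optimality conditions aims at weakening the smoothness of the data and at closing the gap between necessity and sufficiency. Khanh and Tuan (Ref. 1, Theorem 4.2) proved a sufficient condition for firm efficiency of order 2 when the derivatives of the data are calm, relaxing the $C^{1,1}$ hypothesis of Ref. 2. The closely related $\ell$-stable data are treated in Refs. 3-5, and curvature terms for the constraint set appear in Refs. 6-7. For twice differentiable data, see Refs. 8-10.

The closest work to ours is that of Gfrerer (Ref. 11). Using a signed distance, he characterized essential minimizers of order 2 for arbitrary convex constraints in Banach spaces, again under a calmness-type hypothesis. All these results require at least strict differentiability, and so do the higher-order conditions of Levitin, Milyutin and Osmolovskii (Ref. 12). Conditions for rougher data are given in Refs. 13-15. They involve the data at all nearby points, or at all nearby feasible points, rather than on the critical cone of the linearization.

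Let $C\subsetneq\mathbb R^m$ and $K\subseteq\mathbb R^k$ be closed convex cones, $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^k$. With $\mathbb R^m$ ordered by $C$, we study

$$\text{(P)}\qquad \min f(x),\quad\text{s.t. } g(x)\in-K.$$

We assume only that $f$ and $g$ are continuous near the reference point and differentiable at it. Their regularity is then measured by two moduli, one for the size of the first-order remainder and one for its oscillation.

Our main result, Theorem 3.2, treats arbitrary cones and moduli at a Fritz John point. It determines exactly on which sets the values of the data decide essential efficiency, and gives one multiplier rule that is necessary and sufficient on all of them. Theorems 4.1 and 4.2 give conditions with exact multipliers on the critical cone, under an explicit relation between the moduli and two error bounds. In particular, calmness in Theorem 4.2 of Ref. 1 can be replaced by equicontinuity of the second-order difference quotients. For semidefinite constraints these quotients may even be unbounded, up to a sharp rate.

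Section 2 collects definitions and auxiliary facts. Section 3 contains the signed-distance conditions, and Section 4 the conditions with directional derivatives.

## 2. Preliminaries

All norms are Euclidean and $B$ is the closed unit ball. For a cone $E$, we write $E^*$ for its positive polar and $E_1$ for its set of unit vectors. The reference point is $x_0=0$ and is feasible. A real number $\alpha\ge2$ is fixed. Put

$$F=(f-f(0),g),\quad Q=-(C\times K),\quad Q^\circ=C^*\times K^*,$$

$$z_0=F(0),\quad A=F'(0),\quad r(x)=F(x)-z_0-Ax.$$

The tangent and normal cones of $Q$ at $z_0$ are

$$T=\operatorname{cl}\mathbb R_+(Q-z_0),\qquad N=\{\lambda\in Q^\circ:\langle\lambda,z_0\rangle=0\}.$$

The critical cone and the cone of Fritz John multipliers are

$$Z=\{u:Au\in T\},\qquad \Lambda=\{\lambda\in N:A^*\lambda=0\}.$$

As in Ref. 1, the Hadamard derivative $D_2F(0,u)$ is the set of limits of $2t_j^{-2}(F(t_ju_j)-z_0-t_jAu)$ with $t_j\to0^+$ and $u_j\to u$. Taking $u_j=u$ gives the Dini derivative $d_2F(0,u)$.

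**Definition 2.1** (See Refs. 1, 11, 16). The point $0$ is *firm efficient of order $\alpha$* if, for some $\gamma>0$, one has $d(f(x)-f(0),-C)\ge\gamma\|x\|^\alpha$ for all feasible $x$ near $0$. It is *essentially efficient of order $\alpha$*, briefly *essential*, if

$$\mu:=\liminf_{x\to0,\,x\ne0}\|x\|^{-\alpha}d(F(x),Q)>0.$$

Essential points are firm efficient. The converse holds for unconstrained problems. It also holds if, near $0$, $f$ is Lipschitz and $d(x,g^{-1}(-K))=O(d(g(x),-K))$, as one sees by projecting onto the feasible set.

A *gauge* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. We use freely that gauges are subadditive, that $\omega(at)\le\max\{1,a\}\omega(t)$, and that $t\le\omega(t)$ on $[0,1]$.

Any bounded function $a$ on $[0,t_0]$ that vanishes and is continuous at $0$ is majorized by a multiple of a gauge. Indeed, $a(t)\le\varepsilon+c_\varepsilon t$ for each $\varepsilon>0$ and some $c_\varepsilon\ge0$, and one can take $t+\inf_\varepsilon(\varepsilon+c_\varepsilon t)$.

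**Definition 2.2.** For gauges $\omega$ and $\phi$, the map $F$ is *$(\omega,\phi)$-stable* if there is $L>0$ such that, for all small $t>0$,

$$\|r(x)-r(x')\|\le Lt\,\omega(t)\,\phi(\|x-x'\|/t),\qquad\forall x,x'\in tB.\tag{1}$$

A calm derivative gives (1) with $\omega(t)=t$ and $\phi(\rho)=\rho$, by the mean value inequality. At the other extreme we have the following.

**Lemma 2.1.** $F$ is continuous near $0$ and Fréchet differentiable at $0$, with derivative $A$, if and only if (1) holds for some gauges.

*Proof.* Inequality (1) gives continuity and $\|r(x)\|\le L\|x\|\omega(\|x\|)$. Conversely, put $r_t(u)=r(tu)/t$ and $r_0=0$. The map $(t,u)\mapsto r_t(u)$ is uniformly continuous on some $[0,t_0]\times B$. Hence

$$\|r_t(u)-r_t(u')\|\le\min\{a(t),b(\|u-u'\|)\}\le\sqrt{a(t)}\sqrt{b(\|u-u'\|)},$$

where $a$ and $b$ are bounded and tend to $0$ at $0$. Majorize $\sqrt a$ and $\sqrt b$ by multiples of gauges. □

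Following Ref. 11, we use the signed distance from $z$ to $Q+aAB$, for $a\ge0$, in its dual form

$$\Delta(z,a)=\max_{\lambda\in Q^\circ_1}\{\langle\lambda,z\rangle-a\|A^*\lambda\|\}.$$

This formula shows that $\Delta(q,0)\le0$ for $q\in Q$, and that

$$\Delta(z+Aw+y,a)\ge\Delta(z,a+\|w\|)-\|y\|,\tag{2}$$

$$\Delta(z,a)\ge-\|z-z_0-Ax\|\quad\text{for all }x,\text{ if }\Lambda\ne\{0\}.\tag{3}$$

The remaining notions are needed only in Section 4.

**Definition 2.3.** A *chart* is a $C^2$ map $\Xi$, defined near $z_0$, such that $\Xi(z_0)=0$, $\Xi'(z_0)=I$, and $z\in Q$ implies $\Xi(z)\in T$. It is *exact* if the converse implication also holds near $z_0$.

The map $z\mapsto z-z_0$ is always a chart. It is exact if $g(0)=0$ or if $K$ is polyhedral.

An exact chart also exists when $-K$ is $C^2$-cone reducible at $g(0)$, as semidefinite cones are (Ref. 8, Section 3.4.4). In that case, locally $Q=\Xi_0^{-1}(T_0)$ for a closed convex cone $T_0$ and a $C^2$ map with $\Xi_0(z_0)=0$ and $J=\Xi_0'(z_0)$ onto. With a right inverse $J^+$ of $J$, take $\Xi(z)=z-z_0+J^+(\Xi_0(z)-J(z-z_0))$.

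**Lemma 2.2.** Let $F$ be $(\omega,\phi)$-stable and $\Xi$ a chart. Then $H=\Xi\circ F$ is $(\omega,\phi)$-stable with derivative $A$, and

$$d(H(x),T)\le(1+o(1))\,d(F(x),Q)\quad\text{as }x\to0.$$

If $\Xi$ is exact, the same holds with the two distances interchanged.

*Proof.* For $x,x'\in tB$, the vectors $H(x)-H(x')$ and $F(x)-F(x')$ differ by

$$O(t\|F(x)-F(x')\|)=O(t^2\phi(\|x-x'\|/t)).$$

Since $t\le\omega(t)$, stability follows. The distance estimates hold because the Lipschitz constants of $\Xi$ and $\Xi^{-1}$ on shrinking neighborhoods tend to $1$. □

**Definition 2.4.** A gauge $\psi$ is an *error gauge* if, for some $b>0$,

$$d(u,Z)\le b\,\psi(d(Au,T))\ \ (\|u\|=1),\qquad d(\lambda,\Lambda)\le b\,\psi(\|A^*\lambda\|)\ \ (\lambda\in N_1).\tag{4}$$

By compactness, an error gauge always exists. Let $\mathbb S^p_+$ be the cone of positive semidefinite matrices in the space $\mathbb S^p$ of symmetric $p\times p$ matrices. The next lemma is a form of Sturm's error bound (Ref. 17; see also Ref. 18). We include its proof for completeness.

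**Lemma 2.3.** If $C$ is polyhedral and $K$ is the product of a polyhedral cone and $\mathbb S^p_+$, then $\psi(s)=s^{\theta}$ with $\theta=2^{1-p}$ is an error gauge.

*Proof.* Up to linear isometry, $T$ and $N$ are products of a polyhedral cone and a semidefinite cone of order at most $p$. Let $G=\Pi\times\mathbb S^p_+$ with $\Pi$ a polyhedral cone, and let $V$ be a subspace. It suffices to show that

$$d(z,G\cap V)=O(d(z,V)^\theta)\quad\text{on bounded subsets of }G,$$

and to apply this with $V=A\mathbb R^n$ and $V=\ker A^*$.

Hoffman's bound (Ref. 19) states that $d(\cdot,E\cap E')\le c(d(\cdot,E)+d(\cdot,E'))$ for intersecting polyhedra $E,E'$. This settles $p=1$.

Let $p\ge2$, $z=(y,X)\in G$ and $\varepsilon=d(z,V)$. By Hoffman's bound, $z$ is within $O(\varepsilon)$ of a point $z'$ of $V'=V\cap(\Pi\times\mathbb S^p)$. If some element of $V'$ has a positive definite matrix part, adding an $O(\varepsilon)$ multiple of it to $z'$ gives a point of $G\cap V$.

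Otherwise, separation yields a nonzero $Y\in\mathbb S^p_+$ with $\langle Y,X'\rangle\le0$ for all $(y',X')\in V'$. Let $\xi$ be a unit eigenvector of $Y$ with a positive eigenvalue. Then $\xi^{\mathsf T}X\xi=O(\varepsilon)$, so $\|X\xi\|=O(\sqrt\varepsilon)$. Compressing $X$ to $\xi^\perp$ moves $z$ by $O(\sqrt\varepsilon)$ into a face isometric to $\Pi\times\mathbb S^{p-1}_+$. The new point is within $O(\sqrt\varepsilon)$ of the subspace $V\cap\{X\xi=0\}$, and induction applies. □

## 3. Optimality Conditions via Signed Distances

Without strict differentiability the Lyusternik theorem is unavailable. We use a fixed point argument instead, an idea that Halkin (Ref. 20) applied to first-order conditions.

**Proposition 3.1.** Let $a,\eta,\sigma\ge0$, and let $G$ be continuous on $U=v+aB$. If

$$\|G(x)-z-A(x-v)\|\le\eta\quad\text{and}\quad d(G(x),Q)>\sigma,\qquad\forall x\in U,$$

then $\Delta(z,a)>\sigma-\eta$. The same holds with $T,N$ in place of $Q,Q^\circ$.

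*Proof.* The closed convex set $Y=Q+\sigma B+aAB$ has support function $\sigma\|\lambda\|+a\|A^*\lambda\|$ on $Q^\circ$, and $+\infty$ elsewhere. So $\Delta(z,a)\le\sigma-\eta$ would give $z+\eta B\subseteq Y$, and hence $G(x)-A(x-v)\in Y$ for all $x\in U$. The sets

$$\Gamma(x)=\{x'\in U:G(x)+A(x'-x)\in Q+\sigma B\}$$

would then be nonempty and convex. As $\Gamma$ has a closed graph, Kakutani's theorem would give $x\in\Gamma(x)$. This means $d(G(x),Q)\le\sigma$, a contradiction. The proof for $T$ is identical. □

**Theorem 3.1** (Necessary conditions). Let $F$ be $(\omega,\phi)$-stable. If $0$ is essential, there are $\gamma,M>0$ such that, for all small $v\ne0$ and $t=\|v\|$,

$$\Delta(F(v),\rho t)\ge\gamma t^\alpha-Mt\,\omega(t)\phi(\rho),\qquad\forall\rho\in[0,1/2].\tag{5}$$

If $\operatorname{int}C\ne\emptyset$ and $0$ is a local weakly efficient point, then (5) holds with $\gamma=0$.

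*Proof.* On $v+\rho tB$ we have $\|x\|\ge t/2$ and, by (1),

$$\|F(x)-F(v)-A(x-v)\|\le4Lt\,\omega(t)\phi(\rho).$$

In the first case, choose $\gamma>0$ with $2^\alpha\gamma<\mu$, and apply Proposition 3.1 with $G=F$, $z=F(v)$ and $\sigma=\gamma t^\alpha$.

In the second case, fix $c_0\in\operatorname{int}C$. On a neighborhood of $0$ independent of $\varepsilon>0$, the map $G=F+\varepsilon(c_0,0)$ takes no value in $Q$. Apply the proposition with $\sigma=0$ and let $\varepsilon\to0$. □

Inequality (5) is a multiplier rule. It asks for a unit pair $(c^*,k^*)\in C^*\times K^*$, depending on $v$ and $\rho$, with

$$\langle c^*,f(v)-f(0)\rangle+\langle k^*,g(v)\rangle\ge\gamma t^\alpha+\rho t\|c^*\circ f'(0)+k^*\circ g'(0)\|-Mt\,\omega(t)\phi(\rho).$$

**Remark 3.1.** Let $\operatorname{int}C\neq\emptyset$ and let $0$ be a local weakly efficient point.

(i) The same argument on the ball $tB$ gives $\Delta(z_0,t)\ge-o(t)$. Cluster points of the maximizers lie in $\Lambda_1$. Thus the hypothesis $\Lambda\ne\{0\}$ used below is the first-order necessary condition.

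(ii) For $u\ne0$, Theorem 4.1(ii) of Ref. 1 follows, even if $\operatorname{int}K=\emptyset$. In that setting one can take $\phi(\rho)=\rho$, and $z_0+tAu\in Q$ for small $t>0$. Along a sequence defining $y\in D_2F(0,u)$, use (5) with radius $Rt_j^2$. In the limit one gets $\lambda_R\in N_1$ with $\langle\lambda_R,y\rangle\ge2R\|A^*\lambda_R\|$. Now let $R\to\infty$.

We next ask on which sets it is enough to check (5). Fix $C,K,z_0,A,\omega,\phi$, and let $\mathcal F$ be the class of $(\omega,\phi)$-stable maps with value $z_0$ and derivative $A$ at $0$. The following notion depends on these objects and on $\alpha$, but not on a particular $F\in\mathcal F$.

**Definition 3.1.** Let $S\subseteq\mathbb R^n$ be closed with $0\in S$. A *blind sequence* for $S$ is a sequence $(x_j,q_j,\delta_j)\in\mathbb R^n\times Q\times(0,1/4]$ with $0<t_j:=\|x_j\|\to0$ such that, for some $c>0$,

$$d(x_j,S)\ge\delta_jt_j,\qquad t_j^{\alpha-1}\le c\,\omega(t_j)\phi(\delta_j),\tag{6}$$

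$$\|q_j-z_0-Ax_j\|\le c\,t_j\omega(t_j),\tag{7}$$

$$\Delta(q_j,\rho t_j)\ge-c\,t_j\omega(t_j)\phi(\rho),\qquad\forall\rho\in[\delta_j,1/4].\tag{8}$$

Condition (6) says that $S$ has a hole at $x_j$ in which the remainder can vary by an amount of order $t_j^\alpha$. Condition (7) makes $q_j$ a possible value of $F(x_j)$. Condition (8) says that linearized corrections cannot move $q_j$ deep into $Q$.

**Theorem 3.2** (Characterization of essential efficiency). Assume that $\Lambda\ne\{0\}$. For a closed set $S$ containing $0$, the following are equivalent.

(i) $S$ has no blind sequence.

(ii) For every $F\in\mathcal F$, the point $0$ is essential if and only if there are $\gamma,M>0$ such that (5) holds for all small $v\in S\setminus\{0\}$.

(iii) If two members of $\mathcal F$ coincide on $S$, then $0$ is essential for both or for neither.

If (i) fails, there are $F,\tilde F\in\mathcal F$ coinciding on $S$ such that $0$ is essential for $F$ and is not firm efficient of any order for $\tilde F$.

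*Proof.* (i) ⇒ (ii). Necessity is Theorem 3.1. Suppose that (5) holds on $S$ and that $0$ is not essential. Take $x_j\to0$, $x_j\neq0$, and $q_j\in Q$ with $\|F(x_j)-q_j\|=o(t_j^\alpha)$, where $t_j=\|x_j\|$. Then (7) holds. Put $\delta_j=d(x_j,S)/t_j$.

Suppose that $\delta_j\ge\delta$ along a subsequence, for some $\delta\in(0,1/4]$. Then $(x_j,q_j,\delta)$ is blind, since (6) is clear and (8) follows from (3) and (7). Hence $\delta_j\to0$.

Let $v_j\in S$ be nearest to $x_j$, so that $\|v_j\|/t_j\to1$. For large $j$ and all $\rho\in[0,1/4]$ we have $(\rho+\delta_j)t_j\le\|v_j\|/2$. By (2), (1) and (5), there is a constant $c'$ with

$$\begin{aligned}\Delta(q_j,\rho t_j)&\ge\Delta\big(F(v_j),(\rho+\delta_j)t_j\big)-\|r(x_j)-r(v_j)\|-o(t_j^\alpha)\\&\ge(\gamma/2)t_j^\alpha-c't_j\omega(t_j)\phi(\rho+\delta_j).\end{aligned}$$

For $\rho=0$ the left side is nonpositive, which gives $\delta_j>0$ and (6). For $\rho\ge\delta_j$ we get (8). So the sequence is blind, contrary to (i).

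(ii) ⇒ (iii). The rule in (ii) involves only the values of $F$ on $S$.

(iii) ⇒ (i). We prove the last assertion of the theorem. Take a blind sequence and pass to a subsequence with $t_{j+1}\le t_j/4$.

*Step 1: a vector $e$ and radii $\rho_j$.* If some unit vector is orthogonal to both $Q$ and $A\mathbb R^n$, call it $e$ and put $\rho_j=0$. We refer to this as the degenerate case.

Otherwise, fix $e\in\operatorname{ri}(-Q)$ and $\bar\lambda\in\Lambda_1$. For $\lambda\in Q^\circ$ one has $\langle\lambda,e\rangle\ge0$, with equality only if $\lambda\perp Q$. By compactness there is $\kappa>0$ such that

$$\max\{\langle\lambda,e\rangle,\|A^*\lambda\|\}\ge\kappa\ \ (\lambda\in Q^\circ_1),\qquad -e+(\kappa B\cap\operatorname{span}Q)\subseteq Q.\tag{9}$$

In particular $\langle\bar\lambda,e\rangle\ge\kappa$. If $\tau\ge0$ and $q_j+\tau e\in Q$, then $\kappa\tau\le-\langle\bar\lambda,q_j\rangle\le ct_j\omega(t_j)$ by (7). Replace $q_j$ by $q_j+\tau e$ with the largest such $\tau$. This preserves (8), and it preserves (7) with a larger $c$. Moreover,

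$$d(q_j+\sigma e,Q)\ge\kappa\sigma,\qquad\forall\sigma\ge0.\tag{10}$$

Indeed, if this distance were at most $\kappa\sigma'$ with $0<\sigma'<\sigma$, the inclusion in (9) would give $q_j+(\sigma-\sigma')e\in Q$, contrary to maximality.

Let $\rho_j$ be the largest $\rho\in[0,1/4]$ satisfying

$$\kappa\rho\le c\,\omega(t_j)\phi(\rho).\tag{11}$$

By concavity, (11) holds on all of $[0,\rho_j]$.

*Step 2: the two maps.* Let $\pi_j$ be the projection onto $\rho_jt_jB$, and put

$$U_j=x_j+(t_j/4)B,\qquad\chi_j(x)=\min\{1,\max\{0,2-4\|x-x_j\|/t_j\}\}.$$

The $\chi_j$ have disjoint supports, and $\chi_j=1$ on $U_j$. Let $h(x)=\max\{\delta_j,\|x-x_j\|/t_j\}$ on $U_j$, and $h(x)=1/4$ outside $\bigcup_jU_j$. With a large constant $R$, define

$$\sigma(x)=R\|x\|\,\omega(\|x\|)\,\phi(h(x)),$$

$$F(x)=z_0+Ax+\sum_j\chi_j(x)\big[q_j-z_0-Ax_j-A\pi_j(x-x_j)\big]+\sigma(x)e.\tag{12}$$

Define $\tilde F$ in the same way, with $\delta_j$ replaced by $0$ in $h$. The two maps differ only where $\|x-x_j\|<\delta_jt_j$ for some $j$. By (6), they coincide on $S$. Since $\tilde F(x_j)=q_j\in Q$, the point $0$ is not firm efficient of any order for $\tilde F$.

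*Step 3: both maps belong to $\mathcal F$.* The right side of (1) is nondecreasing in $t$, so we may take $t=\max\{\|x\|,\|x'\|\}$. By (7) and (11), the sum in (12) is $O(\|x\|\omega(\|x\|))$, and so is $\sigma(x)$. This proves (1) when $\|x-x'\|\ge t/2$.

Otherwise the segment $[x,x']$ lies in the shell $t/2\le\|\cdot\|\le t$. This shell meets the supports of at most two $\chi_j$, and for these $t/3\le t_j\le2t$. On the segment, the functions $\chi_j$, $h$ and $\|\cdot\|\omega(\|\cdot\|)/(t\omega(t))$ are bounded and Lipschitz with constant $O(1/t)$. Also $|\phi(a)-\phi(a')|\le\phi(|a-a'|)$. Finally, with $s=\|x-x'\|/t_j$, (11) gives

$$\|\pi_j(x-x_j)-\pi_j(x'-x_j)\|\le2t_j\min\{s,\rho_j\}=O(t_j\omega(t_j)\phi(s)).$$

These estimates yield (1) for each product in (12). They apply to $\tilde F$ as well.

*Step 4: $0$ is essential for $F$.* By (6), $\sigma(x)\ge c''\|x\|^\alpha$ near $0$ for some $c''>0$. In the degenerate case, $d(F(x),Q)\ge\langle e,F(x)\rangle=\sigma(x)$, and we are done.

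In the other case we show that $d(F(x),Q)\ge\kappa\sigma(x)/2$ when $R$ is large. Outside $\bigcup_jU_j$ we have $h=1/4$ and

$$\langle\bar\lambda,F(x)\rangle\ge\kappa\sigma(x)-O(\|x\|\omega(\|x\|)),$$

with a constant independent of $R$. The claim follows there.

For $x\in U_j$, put $\rho=h(x)$ and $w=x-x_j-\pi_j(x-x_j)$. Then

$$F(x)=q_j+Aw+\sigma(x)e,\qquad\|w\|\le\rho t_j.$$

If $\rho\le\rho_j$, then $w=0$ and (10) applies.

If $\rho>\rho_j$, let $\lambda\in Q_1^\circ$ attain $\Delta(q_j,\rho t_j)$. From (8) and $\langle\lambda,q_j\rangle\le0$ we get $\|A^*\lambda\|\le c\,\omega(t_j)\phi(\rho)/\rho<\kappa$. Hence $\langle\lambda,e\rangle\ge\kappa$ by (9). Using (8) again, and $\|x\|\omega(\|x\|)\ge t_j\omega(t_j)/2$, we obtain

$$d(F(x),Q)\ge\langle\lambda,F(x)\rangle\ge\kappa\sigma(x)-ct_j\omega(t_j)\phi(\rho)\ge(\kappa-2c/R)\sigma(x).$$

This proves the claim. □

**Remark 3.2.** For $S=\mathbb R^n$, sufficiency in (ii) is immediate on taking $\rho=0$. The point of the theorem is that much smaller sets work. For example, one can always take $0$ together with a single sequence tending to $0$. Choose in each dyadic shell a finite net so fine that $\phi(d(x,S)/\|x\|)\le\|x\|^{\alpha-1}$; this excludes (6). Thus, by Lemma 2.1, the theorem applies at a Fritz John point to all continuous data differentiable there. It needs no constraint qualification, interiority or second-order regularity of the cones.

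## 4. Optimality Conditions via Directional Derivatives

In this section $F$ is $(\omega,\phi)$-stable, $\psi$ is an error gauge, $\Xi$ is a chart and $H=\Xi\circ F$. As in Ref. 12, we maximize the Lagrangian over normalized multipliers:

$$\mathcal L(x)=\max_{\lambda\in\Lambda_1}\langle\lambda,H(x)\rangle\qquad(\max\emptyset=-\infty).$$

For $u\in Z_1$, its lower Hadamard derivative of order $\alpha$ *relative to the critical cone* is

$$\ell(u)=\liminf_{t\to0^+,\ v\to u,\ v\in Z}t^{-\alpha}\mathcal L(tv).$$

By compactness of $Z_1$,

$$\ell:=\min_{u\in Z_1}\ell(u)=\liminf_{v\to0,\ v\in Z\setminus\{0\}}\|v\|^{-\alpha}\mathcal L(v),$$

with $\ell=+\infty$ if $Z=\{0\}$. Our substitute for calmness is

$$\omega(t)\,\phi\big(\psi(\omega(t))\big)=o(t^{\alpha-1})\quad\text{as }t\to0^+.\tag{13}$$

**Theorem 4.1** (Necessary conditions). Assume (13), that $\Lambda\ne\{0\}$ and that $\Xi$ is exact.

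(i) If $0$ is essential, then $\ell\ge\mu>0$.

(ii) If $\operatorname{int}C\ne\emptyset$ and $0$ is a local weakly efficient point, then $\ell\ge0$.

*Proof.* Let $0<\gamma<\mu$ in case (i), and $\gamma=0$ in case (ii). Let $L$ be the constant in (1) for $H$. For small $v\in Z\setminus\{0\}$, put

$$t=\|v\|,\qquad s=\omega(t),\qquad\rho=2Lb\,\psi(s).$$

As $t\to0$, we have $\rho\to0$ and, by (13), $ts\phi(\rho)=o(t^\alpha)$.

Apply Proposition 3.1 for $T$ on the ball $v+\rho tB$, with $z=H(v)$. In case (i) take $G=H$ and use Lemma 2.2. In case (ii) take $G=\Xi\circ(F+\varepsilon(c_0,0))$ and let $\varepsilon\to0$, as in Theorem 3.1. We obtain $\lambda\in N_1$ with

$$\langle\lambda,H(v)\rangle-\rho t\|A^*\lambda\|\ge\gamma(1-\rho)^\alpha t^\alpha-4Lts\phi(\rho)=(\gamma-o(1))t^\alpha.\tag{14}$$

Since $\Lambda$ is a nonzero closed cone, there is $\bar\lambda\in\Lambda_1$ with $\|\lambda-\bar\lambda\|\le2d(\lambda,\Lambda)$. By (4) and concavity,

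$$\|\lambda-\bar\lambda\|\le2b\,\psi(s)(1+\|A^*\lambda\|/s).$$

Now $\langle\lambda,Av\rangle\le0=\langle\bar\lambda,Av\rangle$ and $\|H(v)-Av\|\le Lts$. Therefore

$$\langle\lambda,H(v)\rangle\le\langle\bar\lambda,H(v)\rangle+\rho t(s+\|A^*\lambda\|).$$

Since $\rho ts\le ts\phi(\rho)=o(t^\alpha)$, (14) gives $\mathcal L(v)\ge(\gamma-o(1))t^\alpha$. Hence $\ell\ge\gamma$, which proves both assertions. □

**Theorem 4.2** (Sufficient condition). Assume (13), with arbitrary cones and an arbitrary chart.

(i) The cone $Z$ has no blind sequence. Hence, if $\Lambda\ne\{0\}$, rule (5) on $Z$ characterizes essential efficiency.

(ii) One has $\mu\ge\ell$. In particular, if $\ell(u)>0$ for all $u\in Z_1$, then $0$ is essential, and so firm efficient of order $\alpha$.

(iii) If $\Lambda\ne\{0\}$ and $\Xi$ is exact, then $\mu=\max\{\ell,0\}$.

*Proof.* Let $x_j\to0$ and $q_j\in Q$ satisfy (7). Since $Q-z_0\subseteq T$, (4) and (13) give

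$$d(x_j,Z)=O\big(t_j\psi(\omega(t_j))\big),\qquad\omega(t_j)\phi\big(d(x_j,Z)/t_j\big)=o(t_j^{\alpha-1}).\tag{15}$$

This excludes (6) for $S=Z$, and (i) follows from Theorem 3.2.

For (ii), we may assume $\mu<\infty$. Choose $x_j\to0$ with $t_j^{-\alpha}d(F(x_j),Q)\to\mu$. The projections $q_j$ of $F(x_j)$ onto $Q$ satisfy (7), so (15) holds. Let $v_j$ be the projection of $x_j$ onto $Z$. Then $\|v_j\|/t_j\to1$. By Lemma 2.2 and (15), uniformly in $\lambda\in\Lambda_1$,

$$\langle\lambda,H(v_j)\rangle\le\langle\lambda,H(x_j)\rangle+o(t_j^\alpha)\le d(H(x_j),T)+o(t_j^\alpha)\le(\mu+o(1))t_j^\alpha.$$

Thus $\ell\le\mu$. Part (iii) follows from (ii) and Theorem 4.1(i). □

**Corollary 4.1.** Let $\alpha=2$, and let the maps $u\mapsto t^{-2}r(tu)$, $0<t\le t_0$, be equicontinuous on $B$. Suppose that for every $u\in Z_1$ and $y\in d_2F(0,u)$ there is $\lambda\in\Lambda$ with

$$\langle\lambda,y+\Xi''(z_0)(Au,Au)\rangle>0.$$

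Then $0$ is essential. The converse holds if $\Lambda\neq\{0\}$ and $\Xi$ is exact.

*Proof.* Equicontinuity gives (1) with $\omega(t)=t$ and some $\phi$. So (13) holds for every $\psi$. The quotients $t^{-2}r(tu)$ are bounded and, as $t\to0^+$ and $v\to u$,

$$2t^{-2}(H(tv)-tAv)=2t^{-2}r(tu)+\Xi''(z_0)(Au,Au)+o(1).$$

Hence $d_2F(0,u)$ is nonempty and compact, and

$$2\ell(u)=\min_{y\in d_2F(0,u)}\ \max_{\lambda\in\Lambda_1}\langle\lambda,y+\Xi''(z_0)(Au,Au)\rangle.$$

Apply Theorem 4.2. □

**Remark 4.1.** With $\Xi(z)=z-z_0$, Corollary 4.1 contains Theorem 4.2 of Ref. 1. Condition (i) there means $Z=\{0\}$. Condition (ii) implies ours because $d_2F\subseteq D_2F$.

The equicontinuity hypothesis also holds for continuous Sobolev maps whose derivative is only calm in the mean, that is,

$$t^{-n}\int_{tB}\|F'(x)-A\|^q\,dx=O(t^q)\quad\text{for some }q>n.$$

This follows from Morrey's inequality.

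**Corollary 4.2** (Sharp smoothness). Let $\alpha=2$.

(i) Let $p\ge2$, $\omega(t)=t^\beta$ and $\phi(\rho)=\rho^\nu$, with $\beta,\nu\in(0,1]$. For the cones of Lemma 2.3, (13) holds whenever

$$\beta>\frac{2^{p-1}}{2^{p-1}+\nu}.\tag{16}$$

If (16) fails, there is a linearization with $C=\mathbb R_+$ and $K=\mathbb S^p_+$ for which the values of the data on $Z$ do not determine firm efficiency.

(ii) Let $\phi$ be any gauge and let $\omega(t)/t\to\infty$ as $t\to0^+$. Then the same failure occurs with $C=\mathbb R_+$ and some closed convex cone $K\subseteq\mathbb R^3$.

*Proof.* The first assertion follows from Lemma 2.3.

For the others, identify $\mathbb R^n$ with a subspace $W$ of the space containing $K$, and take $z_0=0$ and $Au=(0,-u)$. Then $Z=K\cap W$ and $(1,0)\in\Lambda_1$. Let $t_j\to0^+$ and $s_j=\omega(t_j)$. Suppose that we have $z_j\in K$, $w_j\in W$ and $d_j\to0^+$ with

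$$1\le\|w_j\|\le c,\quad\|z_j-w_j\|\le s_j,\quad d(w_j,Z)\ge d_j,\quad s_j\phi(d_j)\ge t_j.$$

Put

$$x_j=t_jw_j/\|w_j\|,\qquad q_j=(0,-t_jz_j/\|w_j\|),\qquad\delta_j=d_j/c.$$

These satisfy (6) and (7). They also satisfy (8), because the multiplier $(1,0)$ gives $\Delta(q_j,\cdot)\ge0$. So the last assertion of Theorem 3.2 applies, and it remains to find $z_j,w_j,d_j$.

For (i) we use Sturm's example (Ref. 17),

$$W=\{X\in\mathbb S^p:X_{11}=0,\ X_{i+1,i+1}=X_{ip}\ (1\le i\le p-2)\}.$$

With $E_{ii}$ the diagonal matrix units, $Z=\mathbb R_+E_{pp}$. Take

$$\xi_j=(s_j^{1/2},s_j^{1/4},\dots,s_j^{2^{1-p}},1)^{\mathsf T},\quad z_j=\xi_j\xi_j^{\mathsf T},\quad w_j=z_j-s_jE_{11},\quad d_j=s_j^{2^{1-p}}.$$

The failure of (16) gives $s_j\phi(d_j)\ge t_j$.

For (ii), take $W=\mathbb R^2\times\{0\}$ and

$$d_j=\phi^{-1}(t_j/s_j),\qquad z_j=(1,d_j,s_j),\qquad w_j=(1,d_j,0).$$

Let $K$ be the convex cone generated by $(1,0,0)$ and all $z_j$. It has a compact base, so it is closed, and $Z=\mathbb R_+(1,0,0)$. □

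Thus a hypothesis intended for all cones must keep the bound $\omega(t)=O(t)$, but it need not restrict $\phi$. Under a linear error bound, all admissible sets $S$ have a simple description.

**Corollary 4.3.** Let $\Lambda\ne\{0\}$, let an exact chart exist, and let $d(u,Z)\le b\,d(Au,T)$ for all $u$. Then the assertions of Theorem 3.2 hold for $S$ if and only if, for every $c>0$,

$$\omega(\|x\|)\,\phi\big(d(x,S)/\|x\|\big)=o(\|x\|^{\alpha-1})$$

as $x\to0$ with $d(x,Z)\le c\|x\|\omega(\|x\|)$.

*Proof.* By (7) and the error bound, every blind sequence lies in one of these regions. So the displayed estimate excludes (6).

Conversely, suppose that $x_j\to0$ in such a region and that $\omega(t_j)\phi(d(x_j,S)/t_j)\ge\varepsilon t_j^{\alpha-1}$ for some $\varepsilon>0$. Then $\delta_j=d(x_j,S)/(4t_j)$ satisfies (6). Let $v_j$ be the projection of $x_j$ onto $Z$, and put $q_j=\Xi^{-1}(Av_j)\in Q$ for an exact chart $\Xi$. Since $q_j=z_0+Av_j+O(t_j^2)$, (7) holds.

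For $\bar\lambda\in\Lambda_1$, the function $\langle\bar\lambda,\Xi(\cdot)\rangle$ has a local maximum on $Q$ at $q_j$. Its gradient there, $\bar\lambda+O(t_j)$, therefore lies in $Q^\circ$ and is orthogonal to $q_j$. Hence $\Delta(q_j,\rho t_j)\ge-O(\rho t_j^2)$, which gives (8). □

In the following example the results of Refs. 1-12 do not apply.

**Example 4.1.** Let $n=2$, $C=\mathbb R_+$, $K=\mathbb S^2_+$, $0<\beta<1$ and

$$f(x)=x_1^2-2\|x\|^{\beta+1/2}|x_2|^{1/2},\qquad g(x)=-\begin{pmatrix}x_1&x_2\\x_2&\|x\|^{1+\beta}\end{pmatrix}.$$

The function $f$ is not Lipschitz near $0$. By homogeneity, (1) holds with $\omega(t)=t^\beta$ and $\phi(\rho)=\rho^{1/2}$. The identity is an exact chart, and

$$Z=\mathbb R_+(1,0),\qquad\Lambda=\mathbb R_+\times\mathbb R_+E_{22},\qquad\mathcal L(t,0)=t^2\quad(t>0).$$

Condition (16) reads $\beta>4/5$. For these $\beta$, Theorem 4.2 shows that $0$ is essential of order 2, with $\mu=1$.

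For $\beta\le4/5$ and $0<t<1$, the points $(t,t^{1+\beta/2})$ are feasible and satisfy $f\le t^2-2t^{1+5\beta/4}<0$. So $0$ is not even a local minimizer. The set $D_2F(0,(1,0))$ is empty for all $\beta<1$ and cannot distinguish the two cases.

The last example shows that Theorem 3.2 goes beyond what error bounds alone provide.

**Example 4.2.** Consider an unconstrained problem with

$$-C=\{z\in\mathbb R^3:z_1,z_3\ge0,\ z_1z_3\ge z_2^2\},\qquad Ax=(x_1,x_2,0).$$

Let $\alpha=2$, $\omega(t)=t^\beta$ and $\phi(\rho)=\rho$. Here $Z=\mathbb R_+(1,0)$ and $(0,0,-1)\in\Lambda$. Every error gauge is at least of order $\sqrt s$, so (13) requires $\beta>2/3$. Nevertheless, rule (5) on $Z$ characterizes firm efficiency of order 2 for all $\beta>1/2$.

To see this, suppose that a blind sequence exists, and drop the index $j$. By (6), $\delta/t^\beta\to\infty$. By (7), $x/t\to(1,0)$, and eventually $q_1\le2t$ and $|q_2|\ge\delta t/2$. Hence $q_3\ge\delta|q_2|/4$.

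Condition (8) with $\rho=\delta$ gives $\lambda\in C^*_1$ with

$$\|(\lambda_1,\lambda_2)\|\le ct^\beta,\qquad\langle\lambda,q\rangle\ge-2ct^\beta|q_2|.$$

Since $\lambda_1\le0$ and eventually $\lambda_3\le-1/2$, we also have $\langle\lambda,q\rangle\le(ct^\beta-\delta/8)|q_2|$. Thus $\delta\le24ct^\beta$, a contradiction.

**Remark 4.2.** The equivalences above concern essential efficiency. They characterize firm efficiency whenever the two notions agree, for instance in the cases listed after Definition 2.1. The necessity of the conditions with exact multipliers in this section requires an exact chart. For general cones, the condition without a gap is (5).
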